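# Goal Achievement in Hindsight via a Single Pessimistic Future

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the goal achievement theorem of Yoon, Fern, Givan, and Kambhampati. The theorem concerns finite planning problems in which some policy is certain to reach the goal within $T$ steps. It states that exact hindsight optimization with horizon $T$, independent futures, and random tie-breaking then reaches the goal with probability 1. Our proof examines one future, in which every action has its worst outcome, and one state, at which the hindsight policy is least likely to succeed. It also shows that independence can be replaced by the weaker assumption that such a future has positive probability.

## Introduction

Hindsight optimization (HOP) selects actions in a probabilistic domain by asking how well a deterministic planner could do if all future outcomes were revealed to it. The answer is optimistic, and acting on it can lead to dead ends or endless loops. Yoon et al. (2008, Theorem 1) proved that neither happens in a finite problem that can be solved with certainty within the horizon, provided that values are exact, futures are independent, and ties are broken at random.

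Their argument, published as a sketch, is the only proof of this result that we know. It has two stages. The first classifies states as solvable or unsolvable at each horizon, chooses failure outcomes for each horizon, and tracks unsolvability as the horizon shrinks. The second exhibits a goal trajectory of hindsight-optimal actions, bounds the probability of following it, and argues that repeated attempts eventually succeed.

We make two simplifications: 1) a single ranking of the states reduces the horizon-by-horizon construction to one inequality, and 2) a one-step average at an extremal state replaces the trajectory, the probability bound, and the repeated attempts. The resulting proof is complete and invokes no outside result. As a by-product, it also covers some correlated future distributions.

## Problem Setup

A goal-based planning problem $M$ has a finite state set $S$, an initial state $s_0$, a goal set $G \subseteq S$, a finite action set $A$, and transition probabilities $P(x \mid s,a)$. We call $x$ a *successor* of $(s,a)$ if $P(x \mid s,a)>0$. Only actions available at a state are considered there, and a state with no available action is given a self-loop.

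An execution *succeeds* if it visits $G$. In the reward formulation of Yoon et al., a goal state pays 1 and ends the episode while all other states pay 0, so expected total reward is success probability. We allow policies to be randomized and history dependent, which includes their non-stationary policies.

## Hindsight Optimization

A *$k$-horizon future* $F$ specifies a successor $F(a,s,t)$ of $(s,a)$ for each state $s$, available action $a$, and time $t \in \{1,\dots,k\}$. Yoon et al. encode this choice by a number in $[0,1]$, but only the selected successor matters. Fixing $F$ makes the problem deterministic. A *plan from $x$ in $F$* is a sequence of at most $k$ actions that leads from $x$ to $G$ in this deterministic problem.

Futures are *independent* if the entries $F(a,s,t)$ are mutually independent, each with distribution $P(\cdot \mid s,a)$. The hindsight value of a state $x$ and the hindsight Q-value at a non-goal state $s$ are

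$$V_{hs}(x,k)=\Pr[\text{there is a plan from } x \text{ in the random } k\text{-horizon future}],$$

$$Q_{hs}(s,a,T)=\sum_x P(x\mid s,a)\,V_{hs}(x,T-1).$$

Thus $Q_{hs}(s,a,T)\le 1$, with equality exactly when $V_{hs}(x,T-1)=1$ for every successor $x$ of $(s,a)$.

At each non-goal state $s$, the hindsight policy $\pi_{hs}$ takes an action maximizing $Q_{hs}(s,\cdot,T)$. It uses the same horizon $T\ge1$ at every step. Under *random tie-breaking*, the action is drawn afresh at each visit to $s$ from a fixed distribution, such as the uniform one, that gives every maximizer positive probability.

## Goal Achievement Analysis

Two examples of Yoon et al. show what a proof has to exclude. In the first, two actions each lead either to the goal or to a dead end, and their outcomes are correlated so that one of them always succeeds. HOP then mistakes a risky state for a safe one. In the second, a self-loop ties with an action that leads to the goal, and a deterministic tie-breaking rule takes the loop forever. The two halves of the proof address these dangers in turn.

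**Theorem 1** (Yoon et al. 2008)**.** *Let $M$ be a finite goal-based planning problem in which some policy, started at $s_0$, reaches $G$ within $T$ steps with probability 1. Under independent futures and random tie-breaking, the horizon-$T$ hindsight policy, started at $s_0$, eventually reaches $G$ with probability 1.*

*Proof.* Let $d(s)$ be the least $k$ such that some policy reaches $G$ from $s$ within $k$ steps with probability 1, and let $d(s)=\infty$ if there is no such $k$.

*One future.* Call a future *pessimistic* if it always selects a successor with the largest value of $d$. Every step $s\to x$ in such a future satisfies

$$d(s)\le 1+d(x), \tag{1}$$

since in $M$ we can take the same action at $s$ and then finish within $d(x)$ steps from whichever successor occurs. We claim that for every state $x$,

$$V_{hs}(x,T-1)=1 \iff d(x)<T. \tag{2}$$

If $d(x)<T$, a policy attaining $d(x)$ succeeds within $T-1$ steps whatever successors occur, so it supplies a plan in every future. Conversely, suppose $V_{hs}(x,T-1)=1$. A pessimistic future has finitely many entries, so by independence it has positive probability. It therefore contains a plan from $x$ with fewer than $T$ steps. Applying (1) along this plan, which ends where $d=0$, gives $d(x)<T$.

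*One state.* Let $p(s)$ be the success probability of $\pi_{hs}$ from $s$. Among the states with $d\le T$, which include $s_0$, choose $s$ with the least $p$ and, subject to that, the least $d$. If $s\in G$, then $p(s_0)\ge p(s)=1$ and we are done.

Otherwise, let $a$ be a possible first action of a policy attaining $d(s)$. Every successor $x$ of $(s,a)$ has $d(x)<d(s)\le T$, so $Q_{hs}(s,a,T)=1$ by (2). Hence $\pi_{hs}$ takes $a$ with positive probability, and every action it can take at $s$ has Q-value 1. By (2) again, every possible next state $x$ has $d(x)<T$. The choice of $s$ now gives $p(x)\ge p(s)$ for all these states, with strict inequality for the successors of $(s,a)$ because they have smaller $d$. But $p(s)$ is the expected value of $p$ at the next state, a contradiction. □

**Correlated Futures.** The pessimistic future can be taken to be the same at all times, and it is the only future whose probability mattered above. This yields a more general statement.

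**Theorem 2.** *Theorem 1 remains true, with its other assumptions unchanged, if $V_{hs}(\cdot,T-1)$ is computed from any fixed distribution over $(T-1)$-horizon futures that gives some pessimistic future positive probability.*

*Proof.* Independence was used in the proof of Theorem 1 only to obtain this property. □

For example, suppose that a successor is drawn from $P(\cdot\mid s,a)$ independently for each pair $(s,a)$ and then reused at every time step. A time-invariant pessimistic future has positive probability, so the guarantee does not require independence across time.

Theorem 2 can also apply to common random numbers, where one independent uniform number in $[0,1]$ per time step selects the outcomes for all states and actions. Suppose that, for every $(s,a)$, the leftmost outcome interval selects a successor with the largest $d$. If $\varepsilon>0$ is the least length of these intervals, the future is pessimistic with probability at least $\varepsilon^{T-1}$. This condition depends on how the outcomes are ordered. It fails in the first example above, where the two actions never reach the dead end together.

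## Related Work

The closest work is the original proof of Yoon et al. (2008). Equivalence (2) is their key property, expressed through $d$, and the idea of proving it with unfavorable futures of positive probability is theirs. They choose a failure outcome separately for each remaining horizon. A successor with the largest $d$ serves for all of these horizons at once, which is why (1) suffices. Their trajectory argument is not needed here. Their separate bound on the number of sampled futures is outside the scope of this paper.

Both of our tools are classical. The function $d$ is the worst-case goal distance used in nondeterministic search and strong planning (Koenig & Simmons 1995; Cimatti et al. 2003). It corresponds to the attractor rank in reachability games, from which memoryless strategies are routinely derived (see Thomas 1995). The second half of our proof is a form of the minimum principle for harmonic functions on finite Markov chains (see Doyle & Snell 1984). Our contribution is the use of these tools to shorten the analysis of HOP.

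Single determinizations also have related algorithmic uses. Pineda & Zilberstein (2017) note that the triangle tireworld is solved optimally by planning as if every move caused a flat tire. Tollund & Torralba (2026) use single-outcome determinization to obtain heuristics for worst-case planning. In our setting the pessimistic future appears only in the analysis, and HOP never has to identify it.

Other analyses bound the loss of hindsight-based policies in terms of an anticipatory gap (Mercier & Van Hentenryck 2007) or a hindsight bias (Sinclair et al. 2022). Yoon et al. observe that the former bound does not imply their theorem.

## Conclusion

The goal achievement theorem for HOP follows from two extremal choices. A pessimistic future shows that, until it reaches the goal, the hindsight policy stays among the states that can be solved with certainty within $T$ steps. A state of least success probability then shows that the policy succeeds from all of them. The bounded-horizon assumption cannot simply be dropped: Yoon et al. give a problem that is solvable with probability 1, though not in bounded time, on which HOP never reaches the goal.

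## References

Cimatti, A.; Pistore, M.; Roveri, M.; and Traverso, P. 2003. Weak, strong, and strong cyclic planning via symbolic model checking. *Artificial Intelligence* 147(1–2):35–84.

Doyle, P. G., and Snell, J. L. 1984. *Random Walks and Electric Networks*. Mathematical Association of America.

Koenig, S., and Simmons, R. 1995. Real-time search in non-deterministic domains. In *Proceedings of IJCAI*, 1660–1667.

Mercier, L., and Van Hentenryck, P. 2007. Performance analysis of online anticipatory algorithms for large multistage stochastic integer programs. In *Proceedings of IJCAI*.

Pineda, L., and Zilberstein, S. 2017. Generalizing the role of determinization in probabilistic planning. arXiv:1705.07381.

Sinclair, S. R.; Frujeri, F.; Cheng, C.-A.; Marshall, L.; Barbalho, H.; Li, J.; Neville, J.; Menache, I.; and Swaminathan, A. 2022. Hindsight learning for MDPs with exogenous inputs. arXiv:2207.06272.

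Thomas, W. 1995. On the synthesis of strategies in infinite games. In *Proceedings of STACS*, 1–13.

Tollund, R. G., and Torralba, Á. 2026. Dominance pruning and heuristics in optimal adversarial non-deterministic planning. In *Proceedings of AAAI*. doi:10.1609/aaai.v40i43.40964.

Yoon, S.; Fern, A.; Givan, R.; and Kambhampati, S. 2008. Probabilistic planning via determinization in hindsight. In *Proceedings of AAAI*, 1010–1016.
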